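\documentclass[twocolumn,10pt,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\begin{document}

\title{A Short Proof of the Secrecy Capacity of the Single-Antenna Two-Hop Amplify and Forward Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay that amplifies a confidential signal helps the eavesdropper as well as the destination, so its gain must be chosen together with the source distribution. Mirzaee and Akhlaghi solved this problem for the half-duplex, single-antenna Gaussian channel with fixed known coefficients, no direct links, and a constant relay gain. We give a short proof of their secrecy capacity formula for all values of the parameters. The secrecy rate of any input equals that of the Gaussian input minus a difference of two relative entropies. When the destination is the stronger receiver, one application of Jensen's inequality shows that this difference is nonnegative, and completing a square gives the best relay power. No genie-aided bound, estimation theory, entropy power inequality or fractional programming is needed. As in the original proof, the general wiretap coding theorem is the starting point.
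\end{abstract}

\begin{IEEEkeywords}
Secrecy capacity, amplify and forward, wiretap channel, relative entropy.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{N}{oise} can protect a wireless message from an unintended listener. Following Shannon's work on secrecy systems~\cite{Shannon}, Wyner~\cite{Wyner} found the largest rate of reliable and confidential transmission when the eavesdropper observes a degraded copy of the legitimate output. Csisz\'ar and K\"orner~\cite{CK} removed the degradedness assumption. These coding theorems leave a difference of mutual informations to be maximized for each particular channel. Leung-Yan-Cheong and Hellman~\cite{LH} settled the Gaussian case by means of the entropy power inequality.

Relays bring further variables into the maximization~\cite{Lai,Dong}. An Amplify and Forward (AF) relay, for instance, has to choose the factor by which it scales its noisy observation. For the two-hop channel, Bagherikaram and Plataniotis~\cite{BP} started from the Gaussian rate expression, with equal power budgets at the source and the relay, and found the best single-antenna gain with a Lagrange multiplier. Mirzaee and Akhlaghi~\cite[Theorem~1]{MA} obtained the secrecy capacity in closed form for arbitrary budgets. They optimize the gain by fractional programming. They then rule out non-Gaussian inputs using the genie-aided bound of~\cite{KW}, linear estimation, and a suitable correlation between the receiver noises.

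Other proofs of Gaussian optimality can also be applied to this channel. Guo, Wu, Shamai and Verd\'u~\cite{GWSV} integrate the Minimum Mean Square Error (MMSE) over the signal-to-noise ratio. Closest to our argument, Leroy, Arbi, Geller and Rioul~\cite[Lemma~1]{LAGR} split each mutual information into a Gaussian term and a relative entropy, a decomposition they attribute to Pinsker. They conclude from the concavity of the secrecy rate in the input law (see~\cite{vanDijk}) and a stationarity argument.

In this paper, we prove the theorem of Mirzaee and Akhlaghi in their model: single antennas, half-duplex operation, fixed known coefficients, no direct links and a constant relay gain. We use the decomposition just mentioned, but compare the two relative entropies directly. The random map that turns the stronger output into the weaker one also turns the first Gaussian reference into the second, and such a map cannot increase relative entropy. This mechanism is known; Holevo~\cite{Holevo} uses it for the entropy gain of quantum Gaussian channels. Our contribution is the short proof of the relay theorem that it yields, rather than a new inequality or capacity formula.

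Section~\ref{sec:model} describes the channel, and Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:comp} compares the proof with earlier ones, and Section~\ref{sec:conc} concludes. The Appendix shows that the same converse applies directly to block codes.

Throughout, logarithms have base two, $h(\cdot)$ is differential entropy, $I(\cdot\,;\cdot)$ is mutual information, and $D(p\|g)=\int p\log(p/g)$ is relative entropy. We write $\mathcal{CN}(0,\sigma^2)$ for the circularly symmetric complex Gaussian law of variance $\sigma^2$, and $\{a\}^+=\max\{a,0\}$.

\section{System Model}\label{sec:model}
A source reaches a destination and an eavesdropper only through a half-duplex relay. Every node has one antenna, and the complex channel coefficients $h_r,h_d,h_e$ are fixed and known. The source symbol $x_s$ has zero mean and unit variance and is sent with power $P_s$. The relay applies a constant gain $\omega$ and transmits
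\begin{equation}\label{xr}
x_r=\omega\bigl(\sqrt{P_s}\,h_rx_s+z_r\bigr).
\end{equation}
The destination ($j=d$) and the eavesdropper ($j=e$) receive
\begin{equation}\label{yj}
y_j=h_jx_r+z_j .
\end{equation}
The noises $z_r,z_d,z_e$ are $\mathcal{CN}(0,1)$. They are independent of each other, of the input, and across time. Put
\[
\alpha=|h_d|^2,\qquad \beta=|h_e|^2,\qquad \mu=1+P_s|h_r|^2 .
\]
The power that the relay actually uses is limited by its budget:
\begin{equation}\label{power}
P:=E|x_r|^2=\mu|\omega|^2\le P_r .
\end{equation}

The secrecy capacity $C_s(P_r)$ is the supremum of the rates at which the destination's error probability and the information leaked per symbol to the eavesdropper can both tend to zero. One of the two outputs is always a degraded version of the other, as we verify below. The wiretap coding theorem~\cite{Wyner,CK}, \cite[Ch.~22]{EK} then takes the form
\begin{equation}\label{Cs}
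C_s(P_r)=\Bigl\{\sup\tfrac12\bigl[I(x_s;y_d)-I(x_s;y_e)\bigr]\Bigr\}^+ .
\end{equation}
The supremum is over all zero-mean, unit-variance inputs and all gains satisfying \eqref{power}, and the factor $\frac12$ accounts for the two time slots. This is also the starting point of~\cite[Eq.~(10)]{MA}. The Appendix shows that only its achievability half needs to be quoted.

\section{Secrecy Capacity of the Channel}\label{sec:main}
We now evaluate \eqref{Cs}. For $\alpha>\beta$, let $P_0=\sqrt{\mu/(\alpha\beta)}$, with $P_0=\infty$ if $\beta=0$.

\vspace{5pt}
\textbf{Theorem 1} (Mirzaee and Akhlaghi~\cite{MA}): For the AF channel of Section~\ref{sec:model}, $C_s(P_r)=0$ if $\alpha\le\beta$. If $\alpha>\beta$, then
\begin{align}\label{formula}
&C_s(P_r)=\nonumber\\
&\quad\begin{cases}
\dfrac12\log\dfrac{\alpha\beta P_r^2+(\alpha\mu+\beta)P_r+\mu}
{\alpha\beta P_r^2+(\alpha+\beta\mu)P_r+\mu}, & P_r\le P_0,\\[12pt]
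\dfrac12\log\dfrac{2\sqrt{\alpha\beta\mu}+\alpha\mu+\beta}
{2\sqrt{\alpha\beta\mu}+\alpha+\beta\mu}, & P_r>P_0 .
\end{cases}
\end{align}

\emph{Proof}: Both directions follow from one identity. Fix an input and a gain. Let $p_j$ be the density of $y_j$, let $g_j$ be the $\mathcal{CN}(0,1+|h_j|^2P)$ density, and put $D_j=D(p_j\|g_j)$. Thus $g_j$ is what $p_j$ becomes when $x_s\sim\mathcal{CN}(0,1)$. The entropies below are finite, because $0<p_j\le1/\pi$ and $y_j$ has finite power.

Since $\log g_j(y)$ is affine in $|y|^2$ and $E|y_j|^2=1+|h_j|^2P$,
\[
h(y_j)=\log\bigl(\pi\mathrm{e}(1+|h_j|^2P)\bigr)-D_j .
\]
Given $x_s$, only the Gaussian noise $h_j\omega z_r+z_j$ remains, so
\[
h(y_j|x_s)=\log\bigl(\pi\mathrm{e}(1+|h_j|^2P/\mu)\bigr).
\]
Subtracting, we obtain
\begin{equation}\label{identity}
I(x_s;y_d)-I(x_s;y_e)=\log f(P)-(D_d-D_e),
\end{equation}
where
\begin{equation}\label{f}
f(P)=\frac{(1+\alpha P)(\mu+\beta P)}{(1+\beta P)(\mu+\alpha P)} .
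\end{equation}

\subsubsection{Achievability}
Rate zero is always achievable, so let $\alpha>\beta$. The Gaussian input has $D_d=D_e=0$ and achieves $\frac12\log f(P)$. We have $f(0)=1$, and the numerator in \eqref{f} exceeds the denominator by $(\alpha-\beta)(\mu-1)P$. For $P>0$, dividing by $P$ and completing a square gives
\begin{equation}\label{square}
f(P)=1+\frac{(\alpha-\beta)(\mu-1)}{2\sqrt{\alpha\beta\mu}+\alpha+\beta\mu+u(P)^2},
\end{equation}
where $u(P)=\sqrt{\mu/P}-\sqrt{\alpha\beta P}$. The function $u$ is decreasing, is positive for $P<P_0$, and vanishes at $P_0$ if $P_0$ is finite. Hence $f$ is maximized on $[0,P_r]$ at
\[
\hat P=\min\{P_r,P_0\}.
\]
The rate $\frac12\log f(\hat P)$ is the right side of \eqref{formula}: put $P=P_r$ in \eqref{f} for the first line, and $u=0$ in \eqref{square} for the second.

\subsubsection{Converse}
Name the two receivers $i,j$ so that $|h_j|\le|h_i|$, and write $h_j=ch_i$ with $|c|\le1$. For an independent $v\sim\mathcal{CN}(0,1-|c|^2)$,
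\begin{equation}\label{degrade}
cy_i+v=h_jx_r+(cz_i+v),
\end{equation}
and $cz_i+v$ is $\mathcal{CN}(0,1)$ and independent of $(x_s,x_r)$. So for every input, $(x_s,cy_i+v)$ has the same law as $(x_s,y_j)$.

\emph{Case $\alpha\le\beta$}: Take $i=e$. The data processing inequality gives $I(x_s;y_d)\le I(x_s;y_e)$, so $C_s(P_r)=0$.

\emph{Case $\alpha>\beta$}: Take $i=d$, so that $|c|<1$, and let $k(w|y)$ be the density of $cy+v$. By \eqref{degrade}, $k$ carries $p_d$ to $p_e$. This holds for the Gaussian input too, so $k$ carries $g_d$ to $g_e$. For $(y,w)$ with density $p_d(y)k(w|y)$, Jensen's inequality gives
\begin{align}\label{jensen}
D_e-D_d&=E\log\frac{p_e(w)\,g_d(y)}{g_e(w)\,p_d(y)}\nonumber\\
&\le\log\int\frac{p_e(w)}{g_e(w)}
\underbrace{\int g_d(y)k(w|y)\,dy}_{g_e(w)}\,dw=0 .
\end{align}
By \eqref{identity}, every admissible input and gain therefore satisfy
\[
I(x_s;y_d)-I(x_s;y_e)\le\log f(P)\le\log f(\hat P).
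\]
This proves the theorem.\hfill$\blacksquare$

\section{Comparison With Earlier Proofs}\label{sec:comp}
Any evaluation of \eqref{Cs} has to find the best gain and exclude non-Gaussian inputs.

For the gain, \eqref{square} replaces Theorem~2, Claims~1 and~2, and Appendices~I and~II of~\cite{MA}. It also avoids the differentiation and the multiplier of~\cite{BP}. The maximizer, its global optimality and the maximum value are read from the same expression.

For the input, our only inequality in the case $\alpha>\beta$ is \eqref{jensen}. It is the usual proof of data processing for relative entropy, written out in full. Each earlier route needs more.
\begin{itemize}
\item The converse in~\cite{MA} bounds $I(x_s;y_d|y_e)$. It computes a linear estimation error and a covariance determinant, and then chooses the noise correlation (Lemma~1 and Appendices~III--V there). The chosen correlation is the one produced by \eqref{degrade}. Adopting it from the outset shortens that proof, but one must still introduce the estimator, remove the conditioning, apply the maximum entropy bound and check equality. Our proof computes no joint statistic of the two outputs, and equality for the Gaussian input is immediate.
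\item The route of~\cite{LH} rests on the entropy power inequality. That of~\cite{GWSV} rests on the identity between the MMSE and the derivative of mutual information, together with a bound on the MMSE. Both are brief once these results are granted, but the results need substantial proofs of their own.
\item The route of~\cite{LAGR} reaches the analogue of \eqref{identity}. It then needs a concavity theorem and the stationarity of $D_e-D_d$ at the Gaussian input, which is a statement about derivatives in a space of probability laws. Inequality \eqref{jensen} replaces both steps.
\end{itemize}

\section{Conclusion}\label{sec:conc}
The secrecy capacity of the single-antenna two-hop AF channel follows from the wiretap coding theorem and the identity \eqref{identity}. The first term on the right of that identity depends only on the relay power and is maximized by completing a square. The second is the loss from a non-Gaussian input. It is nonnegative for a stronger destination because the weaker receiver's output is at least as close to its Gaussian reference.

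\section*{Appendix: The Converse for Block Codes}
This appendix is not needed to evaluate \eqref{Cs}. It shows that the converse half of \eqref{Cs} hides no work: our argument bounds codes directly, even under average power constraints.

Let a message $W$, uniform on $M$ values, be encoded, possibly at random, as $x_s^n$ with $E\|x_s^n\|^2\le n$. The rate is $(\log M)/(2n)$. Let the relay use a constant gain $\omega$ such that $P:=\frac1nE\|x_r^n\|^2\le P_r$. By \eqref{xr}, $|\omega|^2\ge P/\mu$. If the error probability is $\epsilon$, Fano's inequality gives
\begin{equation}\label{fano}
(1-\epsilon)\log M\le 1+I(W;y_e^n)+\Delta,
\end{equation}
where $\Delta=I(W;y_d^n)-I(W;y_e^n)$. We apply \eqref{degrade} independently in each coordinate.

If $\alpha\le\beta$, data processing gives $\Delta\le0$. If $\alpha>\beta$, it gives $I(x_s^n;y_e^n|W)\le I(x_s^n;y_d^n|W)$. Since $I(W;y_j^n)=I(x_s^n;y_j^n)-I(x_s^n;y_j^n|W)$, it follows that
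\[
\Delta\le I(x_s^n;y_d^n)-I(x_s^n;y_e^n).
\]
Now let $D_j$ be the relative entropy of the law of $y_j^n$ with respect to the $n$-fold product of $g_j$. As $E\|y_j^n\|^2=n(1+|h_j|^2P)$, the calculation before \eqref{identity} gives
\[
I(x_s^n;y_j^n)=n\log\frac{1+|h_j|^2P}{1+|h_j|^2|\omega|^2}-D_j .
\]
Inequality \eqref{jensen} holds unchanged on $\mathbb{C}^n$ with the product kernel. Therefore
\[
\frac{\Delta}{n}\le\log\left(\frac{1+\alpha P}{1+\beta P}\cdot
\frac{1+\beta|\omega|^2}{1+\alpha|\omega|^2}\right)\le\log f(P),
\]
because the second factor decreases in $|\omega|^2$ and $|\omega|^2\ge P/\mu$. Let $n\to\infty$ with $\epsilon\to0$ and $I(W;y_e^n)/n\to0$. Since $f(P)\le f(\hat P)$, \eqref{fano} bounds the rate by the value in Theorem~1 in both cases.

For achievability we need only the following statement, which is~\cite[Corollary~2]{BL} with the auxiliary variable equal to the input. On a memoryless wiretap channel $X\to(Y,Z)$ with an additive cost constraint, let $X$ meet the constraint in expectation. Then every rate below $I(X;Y)-I(X;Z)$ is achievable, with vanishing error probability and leakage per symbol, by codes whose codewords meet the constraint. For $\alpha>\beta$, take cost $|x_s|^2$ with budget one, $x_s\sim\mathcal{CN}(0,1)$ and $|\omega|^2=\hat P/\mu$. The relay then uses average power at most $\hat P\le P_r$, and by \eqref{identity} every rate below $\frac12\log f(\hat P)$ per time slot is achievable.

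\end{document}
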